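\documentclass[reprint,amsmath,amssymb,aps,prl]{revtex4-2}
\usepackage{bm,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem*{lem}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sech}{\operatorname{sech}}
\begin{document}

\title{A Short Proof of the Convergence Rate of Kernel Quantum State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Continuous-variable quantum states are learned from quadrature measurements. Kernel quantum state estimation (KQSE), introduced by Markovich, Liu and Tura, uses $T$ noisy measurements to estimate the density matrix and state overlaps with mean squared error $\tilde O(T^{-1})$. We give a short, self-contained proof of this rate. Once the characteristic function is estimated by zero at every unmeasured setting, both bounds follow from one Fourier series identity and the triangle inequality. The proof needs no bandwidth optimization, no separate truncation analysis and no independence between settings. We also show that its regularity conditions hold whenever the position and momentum distributions have light tails, and that they cannot be omitted.
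\end{abstract}

\maketitle

\textit{Introduction.}
A continuous-variable system, such as a mode of light, is probed through its quadratures $\bm X_{\mu,\nu}=\mu\bm q+\nu\bm p$~\cite{LR}. The probability densities of the outcomes, called tomograms, determine the state $\bm\rho$~\cite{MMT}. So does the characteristic function (CF) $\phi(\mu,\nu)=\tr(\bm\rho\,e^{i\bm X_{\mu,\nu}})$, each value of which can be estimated by a sample mean. For homodyne data with random phases, this approach gives nonparametric estimators of the Wigner function~\cite{BGA}, the purity~\cite{Mez} and multimode overlaps~\cite{Tang}.

Markovich, Liu and Tura~\cite{MLT} introduced \textit{kernel quantum state estimation} (KQSE), which uses a small deterministic grid of settings. Their main result, Theorem~1 of Ref.~\cite{MLT}, is the rate $\tilde O(1/T)$ for the density matrix and the overlap. Here $T$ counts measurements and $\tilde O$ hides powers of $\log T$. Their derivation computes the bias and variance of a kernel CF estimator (KCFE) and optimizes its bandwidth. It then bounds truncation, discretization and statistical errors, quoting Ref.~\cite{TW} for discretization, and makes a second analysis for the overlap. Orlov and Markovich~\cite{OM} treat many linear transforms of the CF together. They retain the bandwidth optimization and the three errors, and work with integrable envelopes of the integrand and of its analytic continuation.

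In this Letter, we shorten the argument by three observations. First, an optimal bandwidth does no worse than zero bandwidth, so it need not be computed. Second, beyond the grid the value zero estimates the integrand as accurately as the data do on the grid. Truncation is therefore part of the estimation error, and no truncated integral has to be discretized. Third, the triangle inequality for root mean square errors loses only logarithms and needs no independence. The quadratic overlap estimator can then be handled exactly like the linear one. The remaining tools are classical, and we prove what we use: a damped contour shift~\cite{SS} and the Poisson summation identity behind the trapezoidal rule~\cite{TW,EGK}.

Write $|u|$ for the maximum norm on $\mathbb R^d$, $d\in\{1,2\}$. We call a continuous function $f$ on $\mathbb R^d$ \textit{regular} if one of the following conditions holds with positive constants. Continuations are taken in each variable separately, with the other variable real.
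\begin{itemize}
\item[(E)] $|f(u)|\le Ce^{-\tau|u|}$, and $f$ continues holomorphically to $|\mathrm{Im}\,z|<b$ with modulus at most $C$. In this case put $\gamma=1$ and $\sigma=2b/\pi$.
\item[(G)] $|f(u)|\le Ce^{-\tau|u|^2}$, and $f$ continues to an entire function with modulus at most $Ce^{\lambda(\mathrm{Im}\,z)^2}$. In this case put $\gamma=2$ and $\sigma=1/(6\lambda)$.
\end{itemize}

\begin{thm}[Convergence of KQSE]\label{main}
Take $n$ noisy samples per setting on a grid with $N$ points per axis in $[-R,R)$, where $N$ is at most polylogarithmic in $n$. Put $T_\mu=nN$, $T_{\mu,\nu}=nN^2$ and $S=\pi N/(2R)$, and suppose that
\begin{equation}\label{grid}
\tau R^\gamma\ge\tfrac12\log n,\qquad \sigma S^\gamma\ge\tfrac12\log n .
\end{equation}
(a) If $\phi(\cdot,\nu)$ is regular with constants independent of $\nu$, then
\begin{equation*}
\sup_{y,y'\in\mathbb R}\E\bigl|\rho(y,y')-\widehat{\rho(y,y')}\bigr|^2
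=O\Bigl(\frac{R^2}{n}\Bigr)=\tilde O\Bigl(\frac1{T_\mu}\Bigr).
\end{equation*}
(b) If $\phi_1\phi_2^\star$ is regular, where $\phi_j$ is the CF of $\bm\rho_j$, then
\begin{equation*}
\E\bigl|\tr(\bm\rho_1\bm\rho_2)-\widehat{\tr(\bm\rho_1\bm\rho_2)}\bigr|^2
=O\Bigl(\frac{R^4}{n}\Bigr)=\tilde O\Bigl(\frac1{T_{\mu,\nu}}\Bigr).
\end{equation*}
\end{thm}

The whole proof is Sec.~S1 of the Supplemental Material. With the smallest allowed $R$, condition~\eqref{grid} reads
\begin{equation}\label{count}
\text{(E): } N\ge\frac{\log^2n}{4\tau b},\qquad
\text{(G): } N\ge\frac{\sqrt{6\lambda/\tau}}{\pi}\log n .
\end{equation}

The statement printed in Ref.~\cite{MLT} has $N=\log n$ and names no condition on the state. Read literally, it is false (Theorem~\ref{limits}). Its derivation, in Sec.~3.1 of that paper's supplement, assumes (E), uses $\tau\ge1/2$ also as the strip width, and takes $R\approx\log n$, $N\approx\log^2n$. This is the case $\tau=b=1/2$ of Theorem~\ref{main}, and part (a) gives the same bound $O(T_\mu^{-1}\log^4T_\mu)$. For the overlap, Ref.~\cite{MLT} names only Gaussian decay and smoothness. We carry the analyticity assumption over to that part, because smoothness is insufficient (Theorem~\ref{limits}). Case (G) gives the printed logarithmic number of settings for all states with Gaussian-tailed tomograms, the class that motivates Ref.~\cite{MLT}.

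\textit{Kernel Quantum State Estimation.}
For $f$ on $\mathbb R^d$ define
\begin{equation}\label{F}
F(s)=\frac1{2\pi}\int_{\mathbb R^d}f(u)e^{-iu\cdot s}\,du .
\end{equation}
Both targets have this form~\cite{Hol}:
\begin{equation}\label{targets}
\begin{aligned}
\rho(y,y')&=F\bigl(\tfrac{y+y'}2\bigr), & f&=\phi(\cdot,y-y'), & d&=1,\\
\tr(\bm\rho_1\bm\rho_2)&=F(0), & f&=\phi_1\phi_2^\star, & d&=2 .
\end{aligned}
\end{equation}
Let $\Delta=2R/N=\pi/S$ and $\Lambda=(-R+\Delta\mathbb Z)^d$. The grid is $G=\Lambda\cap[-R,R)^d$. On $G$, form $\hat f$ by replacing each CF in $f$ with its KCFE. The KQSE estimators are obtained by replacing $F$ in Eq.~\eqref{targets} with
\begin{equation}\label{Fhat}
\hat F(s)=\frac{\Delta^d}{2\pi}\sum_{u\in G}\hat f(u)e^{-iu\cdot s},\qquad |s|\le S .
\end{equation}
The modulus of this sum is periodic in $s$, so we use one period and set $\hat F(s)=0$ for $|s|>S$. Reference~\cite{MLT} takes its supremum over a bounded domain, where this convention has no effect for large $n$. As in that work, $T_\mu$ counts the measurements for one value of $y-y'$, and $T_{\mu,\nu}$ those for one unknown state.

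\textit{Kernel Characteristic Function Estimation.}
We use the noise model of Ref.~\cite{MLT}. At the setting $u=(\mu,\nu)$ one observes independent copies $Z_1,\dots,Z_n$ of $\kappa X_u+(1-\kappa)Y$, where $0<\kappa\le1$. The noise $Y$ is independent of $X_u$. Its law is known, is the same at all settings, and satisfies $\theta\equiv\E e^{i(1-\kappa)Y/\kappa}\ne0$. The KCFE is
\begin{equation}\label{kcfe}
\hat\phi(u)=\phi_K(h/\kappa;u)\,\frac1{n\theta}\sum_{l=1}^ne^{iZ_l/\kappa},
\end{equation}
where $\phi_K(\cdot\,;u)$ is the CF of a smoothing probability density $K_u$. The bandwidth $h$ is chosen at each setting to minimize the mean squared error. More generally, we allow any choice that does no worse than $h=0$. This includes $h=0$ itself, which requires no knowledge of the state.

Regularity of the CF can be checked on two tomograms.

\begin{thm}[Light tails imply regularity]\label{tails}
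Suppose that $\tr(\bm\rho\,e^{a|\bm q|^\gamma})$ and $\tr(\bm\rho\,e^{a|\bm p|^\gamma})$ are finite for some $a>0$. Then $\phi$ satisfies (E) if $\gamma=1$ and (G) if $\gamma=2$. Hence Theorem~\ref{main} applies to such states and to pairs of them.
\end{thm}

The proof, in Sec.~S2, adapts the ridge inequality for classical CFs~\cite{Luk}. Positivity of $\bm\rho$ was used to turn decay into smoothness by Hern\'andez and Riedel~\cite{HR}. The next result, proved in Sec.~S3, accounts for the differences between Theorem~\ref{main} and the printed statement in Ref.~\cite{MLT}. Neither result is used to prove Theorem~\ref{main}.

\begin{thm}[Limits of KQSE]\label{limits}
Let $N$ be at most polylogarithmic in $n$.
(a) There is a state satisfying (E) for which the uniform rate $\tilde O(1/T_\mu)$ requires $N=\Omega(\log^2n)$, whatever the choice of $R$.
(b) There is a state whose CF is smooth with Gaussian decay, and for which the density matrix and purity errors are at least $n^{-o(1)}$ whenever $R\ge\sqrt{\log n}$ and $N$ is even.
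\end{thm}

\textit{Cat and Kitten States.}
The states tested in Ref.~\cite{MLT} are finite mixtures of finite superpositions of coherent or Fock states. Their CFs are finite sums of terms $P(\mu,\nu)e^{\ell(\mu,\nu)}e^{-(\mu^2+\nu^2)/4}$, with $P$ polynomial and $\ell$ linear. On $\mathbb C^2$ we have $|Pe^\ell|\le Ce^{(|\mu|^2+|\nu|^2)/20}$. Thus (G) holds with $\tau=1/5$ and $\lambda=3/10$, and with twice these values for a product of two such CFs. In both cases Eq.~\eqref{count} becomes $N\ge(3/\pi)\log n$, so $N=\lceil\log n\rceil$ suffices.

\textit{Conclusions.}
The rate of KQSE rests on an $O(n^{-1/2})$ error at each setting and on the decay of $f$ and $F$. The grid need not be tuned to the state, since $R=\log^2n$ and $N=\lceil\log^4n\rceil$ eventually satisfy Eq.~\eqref{grid} for every regular $f$. The noise model does matter. If the noise scales with $|u|$, as it does when homodyne outcomes are rescaled after detection, then $1/|\theta|$ grows across the grid and slower rates can occur~\cite{BGA,Mez}.

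\onecolumngrid
\section*{Supplemental Material}

For a random variable $\xi$, write $\|\xi\|=(\E|\xi|^2)^{1/2}$. The positive constants $C$ and $c$ may change from line to line. They do not depend on $n$, the grid, or $y,y'$.

\section*{S1. Convergence of Kernel Quantum State Estimation}

The operator $e^{i\bm X_{\mu,\nu}}$ maps $\psi(x)$ to $e^{i\mu(x+\nu/2)}\psi(x+\nu)$. Hence
\begin{equation}\label{weyl}
\phi(\mu,\nu)=\int\rho\bigl(s+\tfrac\nu2,\,s-\tfrac\nu2\bigr)e^{i\mu s}\,ds .
\end{equation}
Fourier inversion and Plancherel's theorem give the two lines of Eq.~\eqref{targets}. Under the hypothesis of Theorem~\ref{main}(a), the first line defines the continuous version of the kernel, which is the one being estimated. Both parts of the theorem therefore reduce to the bound
\begin{equation}\label{goal}
\sup_{s\in\mathbb R^d}\|\hat F(s)-F(s)\|\le CR^dn^{-1/2}.
\end{equation}
Indeed, Eq.~\eqref{grid} gives $R,S\ge2$ for large $n$. Then $R\le N$, so $R^{2d}/n\le N^{3d}/T=\tilde O(1/T)$ with $T=nN^d$.

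\subsection*{1.1. Error at One Setting}

For $h=0$, the estimator~\eqref{kcfe} is an average of $n$ independent variables with mean $\phi(u)$ and modulus $1/|\theta|$. Its mean squared error is at most $1/(n|\theta|^2)$, and the chosen bandwidth does no worse. Since $|\hat\phi_1|\le1/|\theta|$ and $|\phi_2|\le1$, we also have
$|\hat\phi_1\hat\phi_2^\star-\phi_1\phi_2^\star|\le|\theta|^{-1}|\hat\phi_2-\phi_2|+|\hat\phi_1-\phi_1|$.
Thus, for both targets,
\begin{equation}\label{node}
\|\hat f(u)-f(u)\|\le Cn^{-1/2},\qquad u\in G .
\end{equation}
This is the only statistical input. It also holds if one state is known, or if a single sample is used for both factors when estimating the purity.

\subsection*{1.2. Decay of the Transform}

\begin{lem}
If $f$ is regular, then $|F(s)|\le Ce^{-\sigma|s|^\gamma}$.
\end{lem}
\begin{proof}
By symmetry assume $|s|=s_1$. Let $0<\varepsilon\le1$ and insert the factor $\exp(-\varepsilon^4\sum_ju_j^4)$ into Eq.~\eqref{F}. This changes $F(s)$ by at most $C\varepsilon^4\int|u|^4|f(u)|\,du\le C\varepsilon^4$. Now shift $u_1$ to $u_1-it$, with $t=3b/\pi<b$ in case (E) and $t=|s|/(2\lambda)$ in case (G). Cauchy's theorem allows this, because $f$ is bounded between the two lines and $|e^{-(x-iy)^4}|\le e^{-x^4+6x^2y^2}$. On the new line, in both cases, $|f(u)e^{-iu\cdot s}|\le Ce^{-\frac32\sigma|s|^\gamma}$. The modulus of the inserted factor has integral at most $C\varepsilon^{-d}\le C\varepsilon^{-2}$, provided that $\varepsilon t$ is bounded. Therefore
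\begin{equation*}
|F(s)|\le C\varepsilon^4+C\varepsilon^{-2}e^{-\frac32\sigma|s|^\gamma}.
\end{equation*}
Take $\varepsilon=e^{-\sigma|s|^\gamma/4}$, for which $\varepsilon t$ is bounded uniformly in $s$.
\end{proof}

Since $x^\gamma\ge r^\gamma+(x-r)$ for $x\ge r\ge1$, condition~\eqref{grid} now gives
\begin{equation}\label{out}
|f(u)|\le Cn^{-1/2}e^{-\tau(|u|-R)}\quad(|u|\ge R),\qquad
|F(s)|\le Cn^{-1/2}e^{-\sigma(|s|-S)}\quad(|s|\ge S).
\end{equation}

\subsection*{1.3. Summation over the Lattice}

\begin{proof}[Proof of Theorem~\ref{main}]
For $|s|>S$ we have $\hat F(s)=0$, and Eq.~\eqref{out} gives the bound~\eqref{goal}. Let $|s|\le S$ and put $\hat f=0$ on $\Lambda\setminus G$. We claim that
\begin{equation}\label{id}
\hat F(s)-F(s)=\frac{\Delta^d}{2\pi}\sum_{u\in\Lambda}\bigl(\hat f(u)-f(u)\bigr)e^{-iu\cdot s}
+\sum_{m\in\mathbb Z^d\setminus\{0\}}(-1)^{N\sum_jm_j}F(s+2Sm).
\end{equation}
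To see this, let $u_0=(-R,\dots,-R)$. The function $\sum_mF(s+2Sm)e^{iu_0\cdot(s+2Sm)}$ is continuous and $2S$-periodic in each variable. By Fourier inversion, its coefficient at $e^{-i\Delta k\cdot s}$ is $\Delta^df(u_0+\Delta k)/(2\pi)$. These coefficients are absolutely summable, so the function equals its Fourier series. Dividing this equality by $e^{iu_0\cdot s}$ and using $2RS=\pi N$ gives Eq.~\eqref{id}.

Points of $\Lambda\setminus G$ have $|u|\ge R$. Equations~\eqref{node} and~\eqref{out} thus give one bound for measured and unmeasured settings:
\begin{equation*}
\|\hat f(u)-f(u)\|\le Cn^{-1/2}e^{-\tau\max(|u|-R,\,0)},\qquad u\in\Lambda .
\end{equation*}
At most $(3(R+j)/\Delta)^d$ points of $\Lambda$ have $|u|\le R+j$, and $|s+2Sm|\ge S+|m|-1$ for $m\ne0$. The triangle inequality in Eq.~\eqref{id} yields
\begin{equation*}
\|\hat F(s)-F(s)\|\le Cn^{-1/2}\Bigl(\sum_{j\ge0}(R+j)^de^{-\tau j}+\sum_{m\ne0}e^{-\sigma|m|}\Bigr)\le CR^dn^{-1/2}.
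\end{equation*}
This is Eq.~\eqref{goal}.
\end{proof}

\section*{S2. States with Light-Tailed Tomograms}

\begin{proof}[Proof of Theorem~\ref{tails}]
Let $w$ be the position density. The spectral decomposition of $\bm\rho$ and the Cauchy--Schwarz inequality give $|\rho(y,y')|^2\le w(y)w(y')$. Applying Cauchy--Schwarz again,
\begin{equation*}
\int\bigl|\rho\bigl(s+\tfrac\nu2,s-\tfrac\nu2\bigr)\bigr|e^{-ts}\,ds\le\int w(y)e^{-ty}\,dy .
\end{equation*}
If $\gamma=1$, the right side is bounded for $|t|\le a$. If $\gamma=2$, it is at most $Ce^{t^2/(4a)}$ for all $t$. Thus Eq.~\eqref{weyl} continues $\phi$ to $\mu+it$ with the required bound, where $b=a$ or $\lambda=1/(4a)$.

For every $s$, one of the points $s\pm\nu/2$ has modulus at least $|\nu|/2$. Splitting the integral~\eqref{weyl} accordingly and using Cauchy--Schwarz gives
\begin{equation*}
|\phi(\mu,\nu)|\le2\Bigl(\int_{|y|\ge|\nu|/2}w(y)\,dy\Bigr)^{1/2}\le Ce^{-\tau|\nu|^\gamma},\qquad\tau=a/2^{\gamma+1}.
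\end{equation*}
The momentum representation gives the same two bounds with the roles of $\mu$ and $\nu$ exchanged. Hence $\phi$ is regular. So are its slices, uniformly in $\nu$, and the products $\phi_1(u)\phi_2^\star(u)=\phi_1(u)\phi_2(-u)$.
\end{proof}

For these states one may also use any bandwidth $h\le Cn^{-1/2}$, even a data-dependent one. It suffices that $\int|z|K_u(z)\,dz\le C(1+|u|)$, as holds for the Gaussian kernel of Ref.~\cite{MLT}. Smoothing then adds at most $|1-\phi_K||\phi|\le Ch(1+|u|)|\phi(u)|\le Cn^{-1/2}$ to the error, so Eq.~\eqref{node} is unchanged.

\section*{S3. Limits of the Estimator}

\subsection*{3.1. Number of Settings}

\begin{proof}[Proof of Theorem~\ref{limits}(a)]
Take the wave function $\sech(y)/\sqrt2$. Its Fourier transform is proportional to $\sech(\pi p/2)$, so (E) holds by Theorem~\ref{tails}. Here
\begin{equation*}
w(y)=\tfrac12\sech^2y,\qquad \phi(R,0)=\frac{\pi R/2}{\sinh(\pi R/2)}\ge e^{-\pi R/2}.
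\end{equation*}
Let $\hat w(y)=\widehat{\rho(y,y)}$, and suppose that $\delta=\sup_y\|\hat w(y)-w(y)\|=\tilde O(n^{-1/2})$. Since $\hat w$ vanishes for $|y|>S$, we have $w(S)\le\delta$, so $S\ge c\log n$. Since $|\hat w|\le R/(\pi|\theta|)$ and $w(0)=1/2$, we have $R\ge c$, so $S\le CN$.

For $u\in G$, the difference $R-u$ is a nonzero integer multiple of $\pi/S$. Hence $\int\hat w(y)e^{iRy}dy=0$, and
\begin{equation*}
e^{-\pi R/2}\le\E\int|w-\hat w|\,dy\le2S\delta+1-\tanh S\le2S\delta+2w(S)=\tilde O(n^{-1/2}).
\end{equation*}
Thus $R\ge c\log n$, and $N=2RS/\pi\ge c\log^2n$.
\end{proof}

\subsection*{3.2. Smoothness Is Insufficient}

\begin{proof}[Proof of Theorem~\ref{limits}(b)]
Displace the vacuum in position by a random amount $\xi$ with density $g(x)\propto e^{-\log^2(1+|x|)}$. All moments of $\xi$ are finite, so $\phi(\mu,\nu)=e^{-(\mu^2+\nu^2)/4}\,\E e^{i\mu\xi}$ is a Schwartz function with Gaussian decay. Since $S$ is at most polylogarithmic, $g(2S+2)\ge n^{-o(1)}$.

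The position density is the convolution of $g$ with a Gaussian, so $\rho(y,y)\ge c\,g(y+1)$ for $y\ge0$. At $y=S+1$ the estimate is zero, and the error is at least $n^{-o(1)}$.

For the purity, $f=|\phi|^2$ is the CF of $(V_1+\xi-\xi',V_2)$, where $\xi'$ is a copy of $\xi$, the $V_j$ are standard normal, and all four variables are independent. The function $F$ is $2\pi$ times the density of this vector. Hence $F\ge0$ and $F(2S,0)\ge c\,g(2S+1)$. The derivation of Eq.~\eqref{id} applies to Schwartz functions. The first sum there has norm $O(R^2n^{-1/2})$ as before, because $|f(u)|\le e^{-|u|^2/2}$ and $R^2\ge\log n$. At $s=0$ and for even $N$, every term of the second sum is nonnegative. That sum is therefore at least $F(2S,0)\ge n^{-o(1)}$.
\end{proof}

\end{document}
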